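# Exact Minimax Rates for Learning Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

An exponential family with $d$ parameters can be learned from $n$ samples within total variation distance $O(\sqrt{d/n})$. For models such as the Ising model, the minimax risk itself has not been determined, even to first order. Classical efficiency theory predicts a value at each fixed parameter, but it relies on regularity conditions that do not hold uniformly.

We prove that the predicted risk is attainable with no conditions on the family. For every exponential family of dimension $d$ we construct an estimator whose expected error is at most $(1+o(1))\sqrt{d/(2\pi n)}$ at every member, where the $o(1)$ term depends only on $d/n$. At an individual member, $\sqrt d$ is replaced by an upper envelope of the mean absolute deviation of the standardized sufficient statistic. We also prove a matching local lower bound in the same regime.

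It follows that Ising models on any graph have sample complexity $(1+o(1))\,d/(2\pi\varepsilon^2)$ as $\varepsilon\to0$, uniformly in the graph and with no restriction on the temperature. The same formula holds for Mallows Block models with known central ranking and a growing number of blocks. We also determine the limit of the rescaled minimax risk for every exponential family on a finite set.

## 1 Introduction

Many standard models for rankings, networks and spin systems are exponential families. A member of such a family has density proportional to $\exp(\langle\eta,T(x)\rangle)$, where $T(x)\in\mathbb R^d$ is known and $\eta$ is not. The learning problem is to approximate this density in total variation distance from $n$ independent samples.

Busa-Fekete, Fotakis, Szörényi and Zampetakis (2019) studied this problem for the Mallows Block model. They observed that, between nearby members of an exponential family, KL-divergence is governed by the variance of $T$, whereas total variation distance is governed by its absolute deviation. Their lower bound comes from comparing these two quantities. They suggested that exponential family methods could give exact learning rates for harder models such as the Ising model, and they asked about Mallows models with Spearman's distances.

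The multivariate ratio of absolute deviation to standard deviation is
$$\Gamma(P)=\mathbb E_P\big\|\operatorname{Cov}_P(T)^{-1/2}\,(T-\mathbb E_PT)\big\|\le\sqrt d .$$
For a fixed regular $P$ and $n\to\infty$, classical theory gives the local minimax risk $\Gamma(P)/\sqrt{2\pi n}$. This does not bound the minimax risk of the family from above, because the sample size at which the approximation takes effect depends on $P$. In a low temperature Ising model, for example, the variance in some directions comes from configurations that never appear in the sample. Minimum distance estimators need no assumptions, but they are known to be optimal only up to unspecified factors.

We show that a single estimator has both advantages. It needs no assumption, and it reaches the classical first-order risk as soon as $n/d$ is large.

### 1.1 Results and Techniques

**Learning without regularity conditions.** In our main result the statistic $T$ may be unbounded and need not have any moments. The formal statement is Theorem 5.1.

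> **Informal Theorem 1.** Every exponential family of dimension $d$ has an estimator $\hat P$ such that, for every member $P$,
> $$\mathbb E\,\mathrm d_{\rm TV}(\hat P,P)\le\sqrt{\frac d{2\pi n}}\,\Big(1+C(d/n)^{1/60}\Big),$$
> where $C$ is universal. In the leading term, $\sqrt d$ can be replaced by the supremum of $\Gamma$ over a small total variation ball around $P$.

**Local linearity.** The usual route to efficiency is to compute a rough estimate $Q$ and correct it by one linear step. The difficulty is that $\ln(dP/dQ)$ can be enormous on a set of small probability. That set is negligible for the loss, but a linear correction can spread its effect over the whole sample space. We do not try to make the resulting bias small. We show that it has a short description, so that it can be learned at negligible cost (Theorem 3.1).

> **Informal Theorem 2.** From $Q$ and $o(n)$ samples one can construct a linear space of dimension at most $d$ and a list of $e^{o(d)}$ functions. With high probability, $dP/dQ-1$ equals its projection on that space plus a function from the list, up to an $L^1(Q)$ error of $o(\sqrt{d/n})$.

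**Lower Bounds.** Theorem 5.2 is a local minimax bound that likewise needs only $n\gg d$.

> **Informal Theorem 3.** Suppose that the standardized statistic under $P_0$ has norm $O(\sqrt d)$, or is subexponential. Then on a small neighborhood of $P_0$, every estimator has maximum risk at least $\Gamma(P_0)/\sqrt{2\pi n}-o(\sqrt{d/n})$.

**Exact rates.** The two bounds meet in many models (Section 5.3).

> **Informal Theorem 4.** The minimax risk is $(1+o(1))\sqrt{d/(2\pi n)}$ as $d/n\to0$ for Ising models on any graph or hypergraph, and for Mallows Block models with $d\to\infty$ blocks. For any fixed exponential family on a finite set, it is $(1+o(1))\sup_P\Gamma(P)/\sqrt{2\pi n}$ as $n\to\infty$.

The last statement covers Mallows models with any ranking distance. In all our ranking applications the central ranking is known.

**Open Problems.** Our estimator is not computationally efficient, and its output need not belong to the family. Can either property be obtained with the same risk? We have not optimized $C$ or the exponent $1/60$, and the true order of the second term is unknown. We also do not know whether the formula with $\sup_P\Gamma(P)$ holds for every regular family on an infinite sample space.

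### 1.2 Related work

The bound $O(\sqrt{d/n})$ follows from the minimum distance method of Yatracos (1985); see Devroye and Lugosi (2001). Devroye, Mehrabian and Reddad (2020) matched it up to constant factors for Ising and Gaussian graphical models. Busa-Fekete et al. (2019) obtained bounds that match up to logarithms for Mallows Block models. The $\rho$-estimators of Baraud, Birgé and Sart (2017) give assumption-free Hellinger bounds with a logarithmic loss.

The first-order risk $\sqrt{d/(2\pi n)}$ is known for the family of all distributions on $d+1$ points (Han, Jiao and Weissman, 2015; Kamath et al., 2015), where the empirical distribution attains it. Local efficiency and one-step estimators go back to Le Cam and Hájek; see van der Vaart (1998). Results for growing dimension, such as those of Portnoy (1988) and Spokoiny (2012), assume moment or smoothness conditions at the true parameter. We know of no earlier first-order sharp bound that is uniform over exponential families, or over Ising models.

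Our proofs use several existing ideas. Describing a density by a few sample points is the compression method of Ashtiani et al. (2020). We combine it with Maurey's sampling argument (Pisier, 1981) and the leave-one-out bound on leverage scores used in regression (Forster and Warmuth, 2002). The lower bound uses the method of Chazan, Zakai and Ziv (1975).

## 2 Preliminaries and Notation

The letter $C$ denotes a universal constant that may change between occurrences, and $C_L$ denotes one that depends only on $L$. We write $\|\cdot\|$ for the Euclidean norm, $\|M\|_*$ for the trace norm, and $M^+$ for the pseudoinverse. We set $[y]=\max\{-1,\min\{1,y\}\}$. Throughout, $W$ is a standard normal variable or vector, and $\Phi$ is the normal distribution function.

**Metrics between distributions.** For distributions with densities $p,q$, let $\mathrm d_{\rm TV}=\frac12\int|p-q|$ and $\mathrm d_{\rm H}^2=\int(\sqrt p-\sqrt q)^2$. By Cauchy–Schwarz, for every event $E$,
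$$\mathrm d_{\rm TV}\le \mathrm d_{\rm H},\qquad \int_E|p-q|\le \mathrm d_{\rm H}\big(2\sqrt{Q(E)}+\mathrm d_{\rm H}\big).\tag{2.1}$$

**Exponential Families.** Let $\nu$ be a $\sigma$-finite measure on a standard Borel space $\mathcal X$, and let $T:\mathcal X\to\mathbb R^d$ be measurable, with $d\ge1$. The family $\mathcal E$ consists of all probability distributions with $\nu$-density proportional to $e^{\langle\eta,T\rangle}$ for some $\eta$. Let $\mathcal L=\operatorname{span}(1,T_1,\dots,T_d)$. For $P,Q\in\mathcal E$, the function $f=\ln(p/q)$ lies in $\mathcal L$. Since $(1-e^{-1/2})^{-2}<7$,
$$\mathbb E_Q\min\{1,f^2\}\le7\,\mathrm d_{\rm H}^2(P,Q),\qquad P(f>1)\le7\,\mathrm d_{\rm H}^2(P,Q).\tag{2.2}$$

**Minimax Risk.** For $\mathcal F\subseteq\mathcal E$, let
$$\mathcal R_n(\mathcal F)=\inf_{\hat P}\sup_{P\in\mathcal F}\mathbb E\,\mathrm d_{\rm TV}(\hat P,P),$$
where $\hat P$ maps $n$ independent samples to an arbitrary distribution. Randomized estimators are allowed. By convexity, averaging out the randomization does not increase the risk.

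**Standardized Absolute Deviation.** Let $Q$ be any distribution, not necessarily in $\mathcal E$, under which $T$ is square integrable. Define
$$Z_Q=(\operatorname{Cov}_Q(T)^+)^{1/2}(T-\mathbb E_QT),\qquad\Gamma(Q)=\mathbb E_Q\|Z_Q\|.$$
For any distribution $P$, let $\Gamma_\gamma(P)$ be the supremum of $\Gamma(Q)$ over such $Q$ with $\mathrm d_{\rm TV}(P,Q)\le\gamma$. We always have $\Gamma_\gamma(P)\le\sqrt d$. The following lemma is proved in Appendix A.

**Lemma 2.1.**
1. If $\mathbb E_P\|T\|^4<\infty$, then $\Gamma_\gamma(P)\le\Gamma(P)+\sqrt{\gamma d}+\big(\gamma\,\mathbb E_P(1+\|Z_P\|^2)^2\big)^{1/4}$.
2. If $\mathcal X$ is finite, then $\Gamma$ is continuous on the set of all distributions on $\mathcal X$.

### 2.1 Three Classical Inequalities

**Fact 2.2** (Vapnik–Chervonenkis; see Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Consider a class of sets of VC dimension at most $V$, where $1\le V\le n$. Let $P_n$ be the empirical distribution of $n$ samples from $P$. With probability at least $1-\delta$, every set $E$ in the class satisfies
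$$\big(\sqrt{P(E)}-\sqrt{P_n(E)}\big)^2\le C\,\frac{V\ln(en/V)+\ln(1/\delta)}n .$$

**Fact 2.3** (Pollard; see Haussler, 1992). Let $\mathcal V$ be a linear space of functions of dimension at most $k$. For every distribution $Q$ and $0<\varepsilon\le1/2$, the class $\{[v]:v\in\mathcal V\}$ contains an $\varepsilon$-net in $L^2(Q)$ of size at most $\varepsilon^{-Ck}$.

**Fact 2.4** (Esseen; see Goldstein, 2010). If $Y_1,\dots,Y_n$ are i.i.d. with mean zero and variance $\sigma^2>0$, and $\varphi$ is $1$-Lipschitz, then
$$\Big|\mathbb E\varphi\Big(n^{-1/2}\sum_iY_i\Big)-\mathbb E\varphi(\sigma W)\Big|\le C\,\frac{\mathbb E|Y_1|^3}{\sigma^2\sqrt n}.$$

## 3 Local Linearity of Exponential Families

All scales in this section are powers of a parameter $\gamma>0$, which is smaller than a universal constant. We will later take $\sqrt{d/n}=\gamma^{30}$. Thus $\gamma^{29}$ is the accuracy of a rough estimate, and an error of order $\gamma^{31}$ is negligible.

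**Theorem 3.1.** There is a randomized procedure with the following properties. It receives $Q\in\mathcal E$ and $N=\lceil\gamma^{-30}d\rceil$ samples from an unknown $P\in\mathcal E$ with $\mathrm d_{\rm H}(P,Q)\le\gamma^{29}$. It returns a map $\psi:\mathcal X\to\mathbb R^{d'}$, with $0\le d'\le d$, and a finite set $\mathcal C$ of functions of $Q$-mean zero, such that:

1. $\mathbb E_Q\psi=0$, $\ \mathbb E_Q\psi\psi^\top=I$, $\ \|\psi\|^2\le4\gamma^{-12}d$, and $\mathbb E_Q\|\psi\|\le\Gamma_\gamma(P)$.
2. $\ln|\mathcal C|\le C\gamma^2d$.
3. With probability at least $1-C\gamma^2$, the residual
$$g=p/q-1-\langle\mathbb E_P\psi,\psi\rangle$$
is within $C\gamma^{31}$ in $L^1(Q)$ of some $g^\star\in\mathcal C$.

**Proof.** Norms of functions are taken under $Q$. Put $k=\lfloor\gamma^3d\rfloor$, which may be zero. Steps 1–3 describe the procedure and prove parts 1 and 2. Steps 4–6 prove part 3.

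*Step 1: a core of the sample space.* Draw $y_1,\dots,y_N$ from $Q$. Let $t=(1,T)$, and define
$$M=\frac1N\sum_{i=1}^Nt(y_i)t(y_i)^\top,\qquad z=(M^+)^{1/2}t,$$
$$G=\{x:\ t(x)\in\operatorname{range}M,\ \|z(x)\|^2\le\gamma^{-6}d\}.$$

Let $y_0$ be one more draw from $Q$. The $N+1$ leverage scores $t(y_j)^\top\big(\sum_{i=0}^Nt(y_i)t(y_i)^\top\big)^+t(y_j)$ are exchangeable and sum to at most $d+1$. The score of $y_0$ is $1$ if $t(y_0)\notin\operatorname{range}M$, and is $\|z(y_0)\|^2/(N+\|z(y_0)\|^2)$ otherwise. So it is at least $\gamma^{-6}d/(2N)$ whenever $y_0\notin G$. Markov's inequality gives $\mathbb E\,Q(G^c)\le4\gamma^6$. Therefore, with probability at least $1-4\gamma^2$,
$$Q(G^c)\le\gamma^4.\tag{3.1}$$
If (3.1) fails, the procedure returns $d'=0$ and $\mathcal C=\{0\}$. From now on we assume (3.1).

*Step 2: the map $\psi$.* Let $\chi=(z-\mathbb E_Q[z\mid G])1_G$. Then $\|\chi\|^2\le4\gamma^{-6}d$. The matrix $\mathbb E_Q\chi\chi^\top$ has rank at most $d$, since the first coordinate of $t$ is constant. Let $e_j$ be orthonormal eigenvectors of this matrix, with eigenvalues $\lambda_j$. The coordinates of $\psi$ are the functions $\langle e_j,\chi\rangle/\sqrt{\lambda_j}$ with $\lambda_j\ge\gamma^6$. The first three assertions of part 1 follow.

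Under $Q_G=Q(\cdot\mid G)$, the coordinates of $\sqrt{Q(G)}\,\psi$ are centered orthonormal elements of $\mathcal L$. Hence $Q(G)\|\psi\|^2\le\|Z_{Q_G}\|^2$ holds $Q_G$-almost surely, and so $\mathbb E_Q\|\psi\|\le\Gamma(Q_G)$. Since $\mathrm d_{\rm TV}(Q_G,P)\le\gamma^4+\gamma^{29}\le\gamma$, part 1 is proved.

For $v\in L^1(Q)$, define
$$\Pi v=\langle\mathbb E_Q[v\psi],\psi\rangle,\qquad\Pi'v=\Pi v+\mathbb E_Q[v\mid G]\,1_G .$$
On $L^2(Q)$, the map $\Pi'$ is the orthogonal projection onto the span of $1_G$ and the coordinates of $\psi$. Only eigenvalues below $\gamma^6$ were discarded, so
$$\|(I-\Pi')(\langle w,z\rangle1_G)\|_2\le\gamma^3\|w\|\quad\text{for all }w.\tag{3.2}$$

*Step 3: the list.* The matrix $\mathbb E_Q[zz^\top1_G]$ has trace at most $\gamma^{-6}d$. Its eigenvectors with eigenvalue above $\gamma^{-9}$ therefore span a space $F$ of dimension at most $k$.

For each $S\subseteq\{1,\dots,N\}$ with $|S|\le k$, use Fact 2.3 to choose a $\gamma^{31}$-net in $L^2(Q)$ of
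$$\big\{[\langle w,z\rangle1_G]:\ w\in F+\operatorname{span}(z(y_i):i\in S)\big\}.$$
Let $\mathcal C_0$ be the union of these nets.

Let $y'_1,\dots,y'_N$ be fresh draws from $Q$, and let $y'_{N+1},\dots,y'_{2N}$ be the given samples from $P$. For $J\in\mathbb Z^{2N}$ put $b_J=\frac1N\sum_iJ_i\psi(y'_i)$. The list is
$$\mathcal C=\Big\{(I-\Pi')c-\langle b_J,\psi\rangle:\ c\in\mathcal C_0,\ \sum_i|J_i|\le k\Big\}.$$
Its elements are supported on $G$ and orthogonal to $1_G$, so they have mean zero.

If $k=0$, then $\mathcal C=\{0\}$. Otherwise $N/k\le4\gamma^{-33}$, and there are at most $(5eN/k)^k$ choices for each of $S$ and $J$. Thus $\ln|\mathcal C|\le Ck\ln(1/\gamma)\le C\gamma^2d$, which is part 2.

*Step 4: splitting the log-likelihood ratio.* Let $f=\ln(p/q)$. By (2.2) and Markov's inequality, outside an event of probability $7\gamma^2$ we have
$$\frac1N\sum_i\min\{1,f(y_i)^2\}\le\gamma^{56}.\tag{3.3}$$
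Fix $y_1,\dots,y_N$ satisfying (3.1) and (3.3). The set $S=\{i:|f(y_i)|>1\}$ has size at most $N\gamma^{56}\le\gamma^3d$, hence at most $k$.

Write $f=\langle\vartheta,t\rangle$, and let $w=\frac1N\sum_if(y_i)z(y_i)=M^{1/2}\vartheta$. Then $f=\langle w,z\rangle$ on $G$. Let $w_1$ be the projection of $\frac1N\sum_{i\notin S}f(y_i)z(y_i)$ onto $F^\perp$, and let $w_2=w-w_1$. The matrix $\frac1N\sum_iz(y_i)z(y_i)^\top$ is an orthogonal projection, so Bessel's inequality and (3.3) give $\|w_1\|\le\gamma^{28}$.

Put $f_j=\langle w_j,z\rangle1_G$. By the definition of $F$ and by (3.2),
$$\|f_1\|_2^2\le\gamma^{47},\qquad\|(I-\Pi')f_1\|_2\le\gamma^{31}.\tag{3.4}$$
Also $w_2\in F+\operatorname{span}(z(y_i):i\in S)$. Hence some $c\in\mathcal C_0$ satisfies
$$\|[f_2]-c\|_2\le\gamma^{31}.\tag{3.5}$$

*Step 5: encoding the nonlinear remainder.* Let $E=G\cap\{f>1\}$, and define
$$u=(e^f-1)1_G,\qquad r=u-f_1-[f_2],\qquad r_0=r-e^f1_E .$$
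We claim that
$$|r_0|+r_0^2\le C\big(\min\{1,f^2\}+f_1^2\big).$$
Off $G$ the left side is zero. On $G$, if $|f|\le1/2$ and $|f_1|\le1/2$, then $[f_2]=f_2$ and $r_0=e^f-1-f$. In the remaining case the bracket on the right is at least $1/4$, and $|r_0|\le5+|f_1|$. This proves the claim. Together with (2.2) and (3.4), it yields
$$\|r_0\|_1+\|r_0\|_2^2+P(E)\le C\gamma^{47},\qquad\|r\|_1\le C\gamma^{47}.\tag{3.6}$$

The projection $\Pi r$ need not be small, but we can approximate it by sampling. For $i\le N$, let $J_i$ be an independent unbiased rounding of $r_0(y'_i)$ to an adjacent integer. Then $\mathbb E|J_i|=\|r_0\|_1$ and $\mathbb EJ_i^2\le\|r_0\|_2^2+\|r_0\|_1$. For $i>N$, let $J_i=1_E(y'_i)$. We have
$$\mathbb Eb_J=\mathbb E_Q[r_0\psi]+\mathbb E_P[1_E\psi]=\mathbb E_Q[r\psi].$$
Independence and (3.6) give
$$\mathbb E\|b_J-\mathbb E_Q[r\psi]\|^2\le\frac{C\gamma^{47}\gamma^{-12}d}N\le C\gamma^{65},\qquad\mathbb E\sum_i|J_i|\le C\gamma^{17}d .$$
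So, outside an event of probability $C\gamma^2$,
$$\sum_i|J_i|\le k,\qquad\|\Pi r-\langle b_J,\psi\rangle\|_2\le\gamma^{31}.\tag{3.7}$$

*Step 6: conclusion.* Take $g^\star=(I-\Pi')c-\langle b_J,\psi\rangle\in\mathcal C$. Since $\mathbb E_P\psi=\mathbb E_Q[u\psi]$, we have $g=e^f-1-\Pi u$. Therefore
$$\begin{aligned}g-g^\star={}&(e^f-1)1_{G^c}+\mathbb E_Q[u-r\mid G]\,1_G+r\\&+(I-\Pi')f_1+(I-\Pi')([f_2]-c)-\big(\Pi r-\langle b_J,\psi\rangle\big).\end{aligned}$$
By (2.1) and (3.1), the first term has $L^1$ norm at most $3\gamma^{31}$. The second has norm at most $|P(G)-Q(G)|+\|r\|_1\le C\gamma^{31}$. The other four terms have norm at most $C\gamma^{31}$ by (3.4)–(3.7). ∎

## 4 Warm-up: Learning the Linear Part

If $p/q-1$ were a linear combination of the coordinates of $\psi$, we could estimate its coefficients by sample means. The first part of the next lemma gives the risk of doing so. The second part shows that the resulting noise is almost invisible to a fixed collection of $e^{o(d)}$ tests.

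**Lemma 4.1.** Let $P,Q$ be any distributions. Let $\psi:\mathcal X\to\mathbb R^{d'}$, with $d'\le d$, satisfy $\mathbb E_Q\psi\psi^\top=I$ and $\|\psi\|^2\le Bd$. Suppose that
$$\beta:=B\big(2\,\mathrm d_{\rm TV}(P,Q)+\sqrt{d/n}\big)\le1 .$$
For i.i.d. samples $X_i\sim P$, put $\xi=\frac1n\sum_{i=1}^n\psi(X_i)-\mathbb E_P\psi$. Then:

1. $\mathbb E\|\langle\xi,\psi\rangle\|_{L^1(Q)}\le\sqrt{2/(\pi n)}\;\mathbb E_Q\|\psi\|+C\sqrt{\beta d/n}$.
2. For every nonempty finite subset $U$ of the unit ball, $\mathbb E\max_{a\in U}\langle a,\xi\rangle\le C\sqrt{(\ln|U|+\beta d)/n}$.

**Proof.** Let $\Sigma=\mathbb E_P\psi\psi^\top$ and $\hat\Sigma=\frac1n\sum_i\psi(X_i)\psi(X_i)^\top$. We have $\|\Sigma-I\|_*\le2Bd\,\mathrm d_{\rm TV}(P,Q)$. Comparing the trace norm with the Frobenius norm gives $\mathbb E\|\hat\Sigma-\Sigma\|_*\le\sqrt d\cdot Bd/\sqrt n$. Hence
$$\|\Sigma-I\|_*\le\beta d,\qquad\mathbb E\|\hat\Sigma-I\|_*\le\beta d .$$

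For part 1, fix $x$. The variables $\langle\psi(x),\psi(X_i)\rangle$ are bounded by $Bd$, and their variance is at most $\psi(x)^\top\Sigma\psi(x)$. By Fact 2.4,
$$\mathbb E|\langle\xi,\psi(x)\rangle|\le\sqrt{\frac2{\pi n}}\Big(\|\psi(x)\|+\sqrt{\psi(x)^\top|\Sigma-I|\,\psi(x)}\Big)+\frac{CBd}n .$$
Integrate over $x\sim Q$. We conclude using Jensen's inequality, the identity $\mathbb E_Q[\psi^\top|\Sigma-I|\psi]=\|\Sigma-I\|_*$, and the bound $Bd/n\le\beta\sqrt{d/n}$.

For part 2, symmetrization with Gaussian multipliers gives
$$\mathbb E\max_{a\in U}\langle a,\xi\rangle\le\frac C{\sqrt n}\,\mathbb E\max_{a\in U}\langle a,\hat\Sigma^{1/2}W\rangle\le\frac C{\sqrt n}\Big(\sqrt{2\ln|U|}+\mathbb E\|(\hat\Sigma^{1/2}-I)W\|\Big).$$
Since $(\sqrt\lambda-1)^2\le|\lambda-1|$ for $\lambda\ge0$, the last expectation is at most $(\mathbb E\|\hat\Sigma-I\|_*)^{1/2}\le\sqrt{\beta d}$. ∎

## 5 Learning General Exponential Families

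### 5.1 The Upper Bound

**Theorem 5.1.** Let $\mathcal E$ be any exponential family with a $d$-dimensional sufficient statistic. Let $n\ge1$ and $\gamma=(d/n)^{1/60}$. There is an estimator $\hat P$, based on $n$ samples, such that for every $P\in\mathcal E$,
$$\mathbb E\,\mathrm d_{\rm TV}(\hat P,P)\le\frac{\Gamma_\gamma(P)}{\sqrt{2\pi n}}+C\gamma\sqrt{\frac dn}.$$
In particular, $\mathcal R_n(\mathcal E)\le(1+C\gamma)\sqrt{d/(2\pi n)}$.

**Proof.** The error term is $C\gamma^{31}$. By enlarging $C$, we may assume that $\gamma$ is below a universal constant. Split the sample into three parts, of sizes $n_1=\lceil\gamma n\rceil$, $N=\lceil\gamma^{-30}d\rceil$ and $n'\ge(1-3\gamma)n$.

*A rough estimate.* The sets $\{v\ge0\}$ with $v\in\mathcal L$ form a class of VC dimension at most $d+1$. By Fact 2.2, with probability at least $1-\gamma^{60}$, all of them satisfy
$$\big(\sqrt{P(E)}-\sqrt{P_{n_1}(E)}\big)^2\le\varepsilon_0:=C\gamma^{59}\ln(1/\gamma).$$
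Fix a countable subset of $\mathcal E$ that is dense in total variation. Let $Q$ be its first element that satisfies the same inequalities with $4\varepsilon_0$ in place of $\varepsilon_0$. On the event above such an element exists; if there is none, choose $Q$ arbitrarily.

On that event, $(\sqrt{P(E)}-\sqrt{Q(E)})^2\le9\varepsilon_0$ throughout the class. For $0<s<1$, the set $E_s=\{1-\sqrt{q/p}\ge s\}$ belongs to the class and satisfies $Q(E_s)\le(1-s)^2P(E_s)$. Thus $P(E_s)\le9\varepsilon_0/s^2$, and
$$\int(\sqrt p-\sqrt q)_+^2=\int_0^12sP(E_s)\,ds\le C\varepsilon_0\ln(1/\varepsilon_0).$$
The same bound holds with $P$ and $Q$ exchanged. For small $\gamma$, this gives $\mathrm d_{\rm H}(P,Q)\le\gamma^{29}$. The exceptional event adds at most $\gamma^{60}$ to the risk, so we condition on such a $Q$.

*Learning the residual.* Apply Theorem 3.1 to the second part of the sample, and obtain $\psi$ and $\mathcal C$. Let $\hat{\mathbb E}$ denote the average over the third part. Define
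$$\mathcal S=\{\operatorname{sign}(g_1-g_2):g_1,g_2\in\mathcal C\},\qquad a_s=\mathbb E_Q[s\psi]\quad(s\in\mathcal S).$$
The set $\mathcal S$ is symmetric, and $\|a_s\|\le1$ by Bessel's inequality. The statistic
$$\hat m(s)=\hat{\mathbb E}s-\mathbb E_Qs-\langle a_s,\hat{\mathbb E}\psi\rangle$$
is unbiased for $\mathbb E_Q[gs]$. Put $\Delta=\max_{s\in\mathcal S}|\hat m(s)-\mathbb E_Q[gs]|$.

Lemma 4.1 applies with $B=4\gamma^{-12}$ and $\beta\le C\gamma^{17}$. Its second part, together with Hoeffding's maximal inequality for the bounded functions $s$, gives
$$\mathbb E\Delta\le C\sqrt{(\ln|\mathcal C|+\beta d)/n'}\le C\gamma^{31}.$$

Choose $\hat g\in\mathcal C$ to minimize $\max_s|\mathbb E_Q[\hat gs]-\hat m(s)|$. For any $g^\star\in\mathcal C$, the test $s=\operatorname{sign}(\hat g-g^\star)$ shows that
$$\|\hat g-g^\star\|_{L^1(Q)}\le2\max_s|\mathbb E_Q[g^\star s]-\hat m(s)|\le2\|g-g^\star\|_{L^1(Q)}+2\Delta .$$
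So, on the event in part 3 of Theorem 3.1, the conditional expectation of $\|\hat g-g\|_{L^1(Q)}$ is at most $C\gamma^{31}$.

*The estimator.* Set
$$\tilde p=q\,\big(1+\langle\hat{\mathbb E}\psi,\psi\rangle+\hat g\big).$$
This function integrates to one, and
$$(\tilde p-p)/q=\langle\hat{\mathbb E}\psi-\mathbb E_P\psi,\psi\rangle+\hat g-g .$$
On the same event, part 1 of Lemma 4.1 bounds the conditional expectation of $\int|\tilde p-p|$ by
$$\sqrt{\frac2{\pi n'}}\,\Gamma_\gamma(P)+C\gamma^{31}\le\sqrt{\frac2{\pi n}}\,\Gamma_\gamma(P)+C\gamma^{31}.\tag{5.1}$$

If $\int|\tilde p-q|>4\gamma^{29}$, replace $\tilde p$ by $q$. Since $\int|p-q|\le2\gamma^{29}$, this never increases the error, and afterwards the error is at most $6\gamma^{29}$. The failure event of Theorem 3.1 has probability at most $C\gamma^2$, so it contributes at most $C\gamma^{31}$.

Finally, output $\hat p=\tilde p_+/\int\tilde p_+$. Because $\hat p\le\tilde p_+$,
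$$\mathrm d_{\rm TV}(\hat P,P)=\int(\hat p-p)_+\le\int(\tilde p-p)_+=\frac12\int|\tilde p-p| .$$
The theorem now follows from (5.1). ∎

### 5.2 The Lower Bound

Let $P_0\in\mathcal E$ have finite nonsingular covariance, and write $Z=Z_{P_0}$. We call $P_0$ **$L$-tame** if at least one of the following holds:

- **(a)** $\|Z\|\le L\sqrt d$ almost surely.
- **(b)** $\mathbb E_{P_0}\exp(|\langle u,Z\rangle|/L)\le2$ for every unit vector $u$.

Let $P_w\propto e^{\langle w,Z\rangle}P_0$ whenever this can be normalized. With $\theta=(d/n)^{1/6}$, define the neighborhood
$$\mathcal N_n(P_0)=\{P_w:\ \|w\|\le2\theta,\ \mathrm d_{\rm TV}(P_w,P_0)\le\theta\}\subseteq\mathcal E .$$

**Theorem 5.2.** If $P_0$ is $L$-tame, then
$$\mathcal R_n(\mathcal N_n(P_0))\ge\frac{\Gamma(P_0)}{\sqrt{2\pi n}}-C_L\Big(\frac dn\Big)^{1/8}\sqrt{\frac dn}.$$

The proof is in Appendix B. It bounds the error in estimating the density at each point $x$ separately, by moving the parameter in the direction $Z(x)$. Together, the two theorems show that one estimator is locally minimax at all tame members.

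**Corollary 5.3.** Let $P_0$ be $L$-tame and let $n\ge d$. The minimax risk on $\mathcal N_n(P_0)$ and the maximum risk there of the estimator of Theorem 5.1 both differ from $\Gamma(P_0)/\sqrt{2\pi n}$ by at most $C_L(d/n)^{1/240}\sqrt{d/n}$.

**Proof.** Tameness gives $\mathbb E_{P_0}\|Z\|^4\le C_Ld^2$. By Lemma 2.1, every $P\in\mathcal N_n(P_0)$ satisfies
$$\Gamma_\gamma(P)\le\Gamma_{2\gamma}(P_0)\le\Gamma(P_0)+C_L\gamma^{1/4}\sqrt d .$$
Now apply Theorems 5.1 and 5.2. ∎

### 5.3 Exact Rates for Graphical and Ranking Models

In this subsection $1,T_1,\dots,T_d$ are linearly independent modulo $\nu$-null sets, and $n\ge d$. The constants in $O(\cdot)$ are universal.

**Homogeneous families.** Call $\mathcal E$ *homogeneous* if a compact group acts continuously and transitively on $\mathcal X$, the measure $\nu$ is the invariant probability measure, and $\mathcal L$ is an invariant space of continuous functions.

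**Corollary 5.4.** Every homogeneous family satisfies
$$\mathcal R_n(\mathcal E)=\sqrt{\frac d{2\pi n}}\,\Big(1+O\big((d/n)^{1/60}\big)\Big).$$
In particular, $(1+O(\varepsilon^{1/30}))\,d/(2\pi\varepsilon^2)$ samples are necessary and sufficient for expected error $\varepsilon$.

**Proof.** Take $P_0=\nu$. The group acts orthogonally on the centered functions in $\mathcal L$, so $\|Z\|^2$ is invariant. By transitivity it is constant, and its mean is $d$. Thus $P_0$ is $1$-tame and $\Gamma(P_0)=\sqrt d$. Apply Theorems 5.1 and 5.2. ∎

The following families are homogeneous.

- **Ising models** on any graph or hypergraph, with or without external fields. The group consists of the sign flips, and $d$ is the number of monomials in the Hamiltonian.
- **The Babington Smith model** on $S_m$, with statistics $1\{\pi(i)<\pi(j)\}$. The group relabels the alternatives, and $d=\binom m2$.
- **The assignment model** on $S_m$, with statistics $1\{\pi(i)=j\}$. Here $d=(m-1)^2$ after redundant statistics are removed.
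- **The von Mises–Fisher and Bingham families** on spheres, under rotations.

**Mallows Block Model.** Relabel the known central ranking as the identity, and let $V_j(\pi)=|\{i<j:\pi(i)>\pi(j)\}|$. Since $V_1=0$, we let $B_1,\dots,B_d$ be a partition of $\{2,\dots,m\}$. Put $T_i=\sum_{j\in B_i}V_j$. The model $\mathcal M_d(\boldsymbol B)$ gives $\pi$ probability proportional to $\prod_i\phi_i^{T_i(\pi)}$, where $\phi\in(0,1]^d$. The $V_j$ are independent, and for $j\in B_i$ the variable $V_j$ takes the value $a\in\{0,\dots,j-1\}$ with probability proportional to $\phi_i^a$ (Fligner and Verducci, 1986).

**Corollary 5.5.**
1. For every $m$ and every partition $\boldsymbol B$,
$$\mathcal R_n(\mathcal M_d(\boldsymbol B))=\sqrt{\frac d{2\pi n}}\,\Big(1+O\big(1/d+(d/n)^{1/60}\big)\Big).$$
2. Consider the Gaussian graphical model with unknown mean on a graph with $v$ vertices, edge set $E$ and maximum degree $\Delta$. With $d=|E|+2v$, its minimax risk is
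$$\sqrt{\frac d{2\pi n}}\,\Big(1+O\big((1+\Delta)/d+(d/n)^{1/60}\big)\Big).$$

The proof is in Appendix B.

**Finite sample spaces.** For a fixed family on a finite set, no symmetry or concentration is needed.

**Corollary 5.6.** Let $\mathcal X$ be finite. Let $\mathcal F\subseteq\mathcal E$ consist of the members whose natural parameters lie in a nonempty open subset of $\mathbb R^d$, possibly unbounded. Then
$$\lim_{n\to\infty}\sqrt{2\pi n}\;\mathcal R_n(\mathcal F)=\sup_{P\in\mathcal F}\Gamma(P).$$

**Proof.** Each $P_0\in\mathcal F$ is $L$-tame for some $L$, and $\mathcal N_n(P_0)\subseteq\mathcal F$ for large $n$. Theorem 5.2 gives the lower bound. By Lemma 2.1 and compactness, $\Gamma$ is uniformly continuous. So $\Gamma_\gamma\to\Gamma$ uniformly as $\gamma\to0$, and Theorem 5.1 gives the upper bound. ∎

For example, let $D(\pi)$ be the distance from $\pi$ to a known central ranking. This may be Kendall's tau, Spearman's footrule, Spearman's rank correlation distance, or any other nonconstant distance. The Mallows model with probabilities proportional to $\phi^{D(\pi)}$, $0<\phi<1$, satisfies
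$$\lim_{n\to\infty}\sqrt{2\pi n}\;\mathcal R_n=\sup_{0<\phi<1}\frac{\mathbb E_\phi|D-\mathbb E_\phi D|}{\sqrt{\operatorname{Var}_\phi D}} .$$
Thus the ratio of absolute to standard deviation, which Busa-Fekete et al. used as a tool for lower bounds, determines the minimax risk to first order.

## References

- H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian and Y. Plan (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM* 67.
- Y. Baraud, L. Birgé and M. Sart (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207.
- S. Boucheron, O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- R. Busa-Fekete, D. Fotakis, B. Szörényi and M. Zampetakis (2019). Optimal learning of Mallows block model. *COLT*. arXiv:1906.01009.
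- D. Chazan, M. Zakai and J. Ziv (1975). Improved lower bounds on signal parameter estimation. *IEEE Trans. Inform. Theory* 21.
- L. Devroye and G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.
- L. Devroye, A. Mehrabian and T. Reddad (2020). The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.* 14. arXiv:1806.06887.
- M. Fligner and J. Verducci (1986). Distance based ranking models. *J. R. Stat. Soc. B* 48.
- J. Forster and M. Warmuth (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* 64.
- L. Goldstein (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38.
- Y. Han, J. Jiao and T. Weissman (2015). Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Trans. Inform. Theory* 61.
- D. Haussler (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inform. and Comput.* 100.
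- S. Kamath, A. Orlitsky, D. Pichapati and A. T. Suresh (2015). On learning distributions from their samples. *COLT*.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, École Polytechnique.
- S. Portnoy (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16.
- V. Spokoiny (2012). Parametric estimation. Finite sample theory. *Ann. Statist.* 40.
- A. van der Vaart (1998). *Asymptotic Statistics*. Cambridge University Press.
- Y. Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

## Appendix A. Omitted Proofs of Section 2

**Proof of Lemma 2.1.** For a finite measure $R$ under which $T$ is square integrable, let
$$K_R(x)=\sup\Big\{v(x)^2:\ v\in\mathcal L,\ \int v^2\,dR\le1\Big\}.$$
This function decreases when $R$ increases. Expanding in an orthonormal basis shows that $\int K_R\,dR$ is the dimension of $\mathcal L$ in $L^2(R)$. It also shows that $K_Q=1+\|Z_Q\|^2$ holds $Q$-almost surely when $Q$ is a probability measure.

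1. Let $\mathrm d_{\rm TV}(P,Q)\le\gamma$ and $R=\min(P,Q)$. Then $K_R\ge K_P$, $K_R\ge K_Q$, and $\int K_R\,dR\le\int K_P\,dP$. Hence
$$\int(K_R-K_P)\,dR\le\int K_P\,d(P-R)\le\sqrt{\gamma\,\mathbb E_PK_P^2}.$$
By Cauchy–Schwarz, the measure $Q-R$ contributes at most $\sqrt{\gamma d}$ to $\Gamma(Q)$. The measure $R$ contributes at most
$$\int\sqrt{K_R-1}\,dR\le\Gamma(P)+\Big(\int(K_R-K_P)\,dR\Big)^{1/2}.$$

2. Let $Q_j\to Q$, and let $x$ lie in the support of $Q$. Since $Q_j\ge(1-o(1))Q$, we have $\limsup K_{Q_j}(x)\le K_Q(x)$. Testing with a function that attains $K_Q(x)$ gives $\liminf K_{Q_j}(x)\ge K_Q(x)$. The points outside the support of $Q$ have total $Q_j$-mass $o(1)$, so by Cauchy–Schwarz they contribute $o(1)$ to $\Gamma(Q_j)$. ∎

## Appendix B. Omitted Proofs of Section 5

**Proof of Theorem 5.2.** We may assume that $\theta$ is small in terms of $L$, since otherwise the bound is negative for large $C_L$. Note that $\sqrt{d/n}=\theta^3$. Write $\mathbb E_0=\mathbb E_{P_0}$ and $\mathcal N=\mathcal N_n(P_0)$. Put $A=\theta^{-1/12}$, and draw $w$ from the Gaussian prior with mean zero and covariance $I/(\theta^2n)$. Then $\mathbb E\|w\|\le\theta^2$ and $A/\sqrt n\le\theta^2$.

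Fix an estimator and a point $x$ with $Z(x)\ne0$. Let $\hat\ell$ be the $P_0$-density at $x$ of the absolutely continuous part of the estimate. Define
$$\ell_w=\frac{e^{\langle w,Z(x)\rangle}}{\mathbb E_0e^{\langle w,Z\rangle}},\qquad u=\frac{Z(x)}{\|Z(x)\|},\qquad Y=\langle u,Z\rangle,\qquad\rho=\frac{\|Z(x)\|}{\sqrt d}.$$

*Good parameters.* Let
$$D(w)=\mathbb E_0\Big[\big(1+Y^2+|Y|^3/\sqrt d\big)\big(e^{|\langle w,Z\rangle|+A|Y|/\sqrt n}-1\big)\Big].$$
We claim that $\mathbb E[D(w)1\{\|w\|\le\theta\}]\le C_L\theta^2$.

In case (a), the first factor is at most $1+(1+L)Y^2$. At each sample point, the exponent is at most $L\theta^2(|W|+1)$, where $W$ is standard normal under the prior. The claim follows from Fubini's theorem. In case (b), the bound $e^y-1\le ye^y$ and Hölder's inequality give $D(w)\le C_L(\|w\|+A/\sqrt n)$ for $\|w\|\le\theta$, and the claim follows again. In both cases $\mathbb E_0|Y|^3\le C_L\sqrt d$.

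Call $w$ *good* if each of $\|w\|$, $D(w)$ and $|\langle w,Z(x)\rangle|$ is at most $\theta$. By Markov's inequality,
$$\Pr(w\text{ is not good})\le C_L\theta(1+\rho).\tag{B.1}$$

Suppose that $w$ is good, and let $v=w+su$ with $0\le s\le A/\sqrt n$. From $D(w)\le\theta$ we obtain
$$\mathbb E_0\big[(1+Y^2+|Y|^3/\sqrt d)\,|e^{\langle v,Z\rangle}-1|\big]\le\theta .$$
It follows that $P_v\in\mathcal N$ and that its normalizing constant is $1+O(\theta)$. It also follows that, under $P_v$, the variable $Y$ has mean $O(\theta)$, variance $1+O(\theta)$, and third absolute central moment at most $C_L\sqrt d$.

*Two nearby parameters.* Let $w$ be good, let $0<a\le A$, and put $w'=w+au/\sqrt n$. The derivative of $\ln\ell_v$ in direction $u$ is $\|Z(x)\|-\mathbb E_{P_v}Y$, and $\ell_w\ge1-C\theta$. For a suitable $C$, define
$$b=\frac{\big((1-C\theta)\|Z(x)\|-C\theta\big)_+}{2\sqrt n}.$$
If $b=0$, then (B.3) below is trivial, so assume $b>0$. Then $\ell_{w'}-\ell_w\ge\ell_w\ln(\ell_{w'}/\ell_w)\ge2ab$.

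By Taylor's theorem, the log-likelihood ratio of $P_{w'}^n$ to $P_w^n$ is
$$\Lambda=\frac a{\sqrt n}\sum_{i=1}^n\big(Y(X_i)-\mathbb E_{P_w}Y\big)-\frac{a^2}2\big(1+O(\theta)\big).$$
The function $y\mapsto\min\{1,e^y\}$ is $1$-Lipschitz, and $\mathbb E\min\{1,e^{aW-a^2/2}\}=2\Phi(-a/2)$. Fact 2.4 therefore gives
$$\int\min\{dP_w^n,dP_{w'}^n\}=\mathbb E_{P_w^n}\min\{1,e^\Lambda\}\ge2\Phi(-a/2)-C_L\theta A^2.\tag{B.2}$$

*Averaging.* Define $\beta_\pm(w)=P_w^n\big(\pm(\hat\ell-\ell_w)\ge ab\big)$ if $P_w$ is defined and lies in $\mathcal N$. Otherwise set $\beta_\pm(w)=0$. For good $w$, every sample satisfies $\hat\ell\ge\ell_w+ab$ or $\hat\ell\le\ell_{w'}-ab$. So $\beta_+(w)+\beta_-(w')$ is at least the left side of (B.2).

Under the prior, the laws of $w$ and $w'$ are within $a\theta$ in total variation. Averaging over $w$ and using (B.1), we obtain
$$\mathbb E\big[\beta_+(w)+\beta_-(w)\big]\ge2\Phi(-a/2)-C_L\theta A^2(1+\rho).$$
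Now integrate over $a\in(0,A]$. We have $\theta A^3=\theta^{3/4}$ and $\int_0^\infty2\Phi(-a/2)\,da=4/\sqrt{2\pi}$. The part of this integral beyond $A$ is at most $C\theta^{3/4}$. Hence
$$\mathbb E\big[1\{P_w\in\mathcal N\}\,|\hat\ell-\ell_w|\big]\ge b\Big(\frac4{\sqrt{2\pi}}-C_L\theta^{3/4}(1+\rho)\Big).\tag{B.3}$$

Finally, integrate (B.3) over $x\sim P_0$ and divide by two. The left side is then at most the maximum risk of the estimator on $\mathcal N$. Since $\mathbb E_0[\|Z\|(1+\|Z\|/\sqrt d)]\le2\sqrt d$, the right side is at least
$$\frac{\Gamma(P_0)}{\sqrt{2\pi n}}-C_L\theta^{3/4}\sqrt{\frac dn}.$$
As $\theta^{3/4}=(d/n)^{1/8}$, the theorem follows. ∎

**Proof of Corollary 5.5.** Both upper bounds follow from Theorem 5.1. For the lower bounds we may assume that $d/n$ is small. The inequality $2\sqrt y\ge3y-y^2$, applied to $y=\|Z\|^2/d$, gives
$$\Gamma(P_0)\ge\sqrt d\,\Big(1-\frac{\operatorname{Var}_{P_0}\|Z\|^2}{2d^2}\Big).\tag{B.4}$$

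1. Put $s_i=(\sum_{j\in B_i}j^2)^{1/2}$, and let $P_0$ have parameters $\phi_i=e^{-1/s_i}$. Each of the $j$ values of $V_j$ then has probability at least $1/(ej)$. Thus $\operatorname{Var}V_j\ge(j^2-1)/(12e)\ge j^2/49$, and $T_i$ has standard deviation at least $s_i/7$. By Hoeffding's lemma, the independent coordinates of $Z$ are subgaussian with a universal constant. Hence (b) holds with a universal $L$, and $\operatorname{Var}\|Z\|^2\le Cd$. If $\|w\|\le1/7$, all spread parameters of $P_w$ are at most one. So $\mathcal N_n(P_0)\subseteq\mathcal M_d(\boldsym B)$ for small $d/n$, and Theorem 5.2 with (B.4) gives the claim.

2. Let $P_0$ be the standard Gaussian. The coordinates of $Z$ are $x_i$, $(x_i^2-1)/\sqrt2$, and $x_ix_j$ for $\{i,j\}\in E$. For a unit vector $u$, the variable $\langle u,Z\rangle$ is a centered Gaussian polynomial of degree at most two and variance one. Diagonalizing its quadratic part shows that (b) holds with a universal $L$. Each coordinate of $Z$ has a bounded fourth moment and shares a variable with at most $2\Delta+4$ coordinates. Therefore $\operatorname{Var}\|Z\|^2\le Cd(1+\Delta)$, and Theorem 5.2 with (B.4) completes the proof. ∎
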